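# EXACT DENOISERS AND AN ACCURACY THRESHOLD FOR FIXED ENERGY SAMPLING

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of diffusion sampling can depend on the accuracy of the denoiser. We study this dependence on the hypercube when noise flips exactly $k$ of the $d$ coordinates. The known lower bound at normalized $L^p$ error $\varepsilon$ has order $d/(\log d+p\log(1/\varepsilon))$ evaluations, and it vanishes as $\varepsilon\to0$. We consider worst case targets with real weights and ask for total variation error below $0.9$. We show that $\Omega(d/\log^2d)$ evaluations are necessary even when the sampler knows that every response is exact. For $\varepsilon\le1/(d\log d)$, we give a sampler that uses $O(d\log d)$ evaluations. For $\varepsilon\ge C/d$, we construct targets on which no number of evaluations suffices. Outside a window of logarithmic ratio in $\varepsilon$, the optimal cost is therefore either nearly linear or infinite. The exact lower bound rests on a quantitative continuation theorem for sums of affine functions supported on Hamming shells.

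## 1 Introduction

A diffusion sampler pays for each evaluation of its denoiser, and a better denoiser may allow fewer evaluations. Gaussian noise admits such a trade. As the score error decreases, the optimal query count falls from nearly $d$ to nearly $\sqrt d$ (Chen et al., 2026; Wang & Zhang, 2026).

Does accuracy buy anything when the noise has fixed energy? Anonymous (2027) introduced a model in which a query returns posterior means on a band of Hamming shells around one point. Their radial budget argument forces $\Omega(d/(\log d+p\log(1/\varepsilon)))$ evaluations. It leaves open whether the accuracy term is necessary, and whether any sampler approaches the bound.

The difficulty is that an exact response has unlimited precision. The earlier construction replaces the true mean by a background mean on every shell where the two are close. An exact denoiser must report their difference, whose size indicates how many codewords the shell contains. The sampler can also combine responses on overlapping shells to cancel whatever obscures that difference.

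Our main contribution is a target whose own randomness hides the codebook from all such combinations. We complement it with a sampler and an impossibility result:

- **A lower bound for exact responses.** One distribution over targets with real weights forces $\Omega(d/\log^2d)$ exact evaluations, with adaptive points, widths, and stopping times (Theorem 2).
- **An infinite lower bound at error $C/d$.** Nearly disjoint targets can share all their responses. At any fixed accuracy and moment order, their supports can lie at Hamming distance $\Omega(d)$ from each other (Theorem 3).
- **A nearly matching sampler.** At error $1/(d\log d)$, every target can be sampled to total variation error $3/4+o(1)$ with $O(d\log d)$ evaluations. On a known parity class, the sampling error tends to zero when $\varepsilon d\log d\to0$ (Theorem 4).

Hiding the size of a codebook and comparing with a null run are ideas of Xun & Price (2026). The additive charge for a band comes from Anonymous (2027). The main new steps are the continuation theorem and the random weights that use it.

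## 2 Model and Cost

Let $V_d=\{-1,+1\}^d$, and let $|y|$ count the negative coordinates of $y$. Write $\mathcal E$ for the set of points with $|y|$ even. The shell $H_k(x)$ consists of the points at Hamming distance $k$ from $x$. Each shell lies in one parity class. We call a shell or a distribution *even* if it is supported in $\mathcal E$.

A target is a probability measure $\nu$ on $V_d$. Flipping $k$ uniformly chosen coordinates of $Y\sim\nu$ gives the law $P_{\nu,k}(x)=\nu(H_k(x))/\binom dk$. The exact denoiser is

$$m_{\nu,k}(x)=\mathbb E_\nu[\,Y\mid Y\in H_k(x)\,].$$

On shells of zero mass it equals $(1-2k/d)x$.

**Definition 1 (Accuracy; Anonymous, 2027).** For $p\ge2$ and $\varepsilon\ge0$, a response family $\widehat m$ is $(p,\varepsilon)$ accurate for $\nu$ if, for every $k$,

$$\mathbb E_{X\sim P_{\nu,k}}\Big(\|\widehat m_k(X)-m_{\nu,k}(X)\|_2/\sqrt d\Big)^p\le\varepsilon^p .$$

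Request $t$ specifies a point $x_t$, a radius $k_t$, and a half width $b_t$, all in their natural ranges. It returns $\widehat m_k(x_t)$ for each $k\in\{0,\dots,d\}$ with $|k-k_t|\le b_t$. Each returned vector counts as one evaluation. Algorithms are randomized and adaptive, and their computation is unrestricted.

Let $R^*(d,p,\varepsilon)$ be the least cap on evaluations under which some algorithm has total variation error below $0.9$ for every target and every accurate family. If no cap suffices, set $R^*=\infty$.

Anonymous (2027) uses empirical measures of codebooks, whereas we allow real weights. This matters for our proofs only at $\varepsilon=0$. The targets in Theorems 2 and 3(a) have full support in $\mathcal E$, where the means are continuous in the weights, and both proofs have slack. For any $\varepsilon>0$, rounding the weights therefore gives codebooks, with repeated words, that satisfy the same conclusions with $\varepsilon$ accurate responses.

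## 3 Bounds Across Denoising Accuracies

Our first result keeps the form of a radial budget and removes the dependence on accuracy.

**Theorem 2 (Radial budget for exact denoisers).** *There is an absolute constant $c>0$ with the following property. For all large $d$, there is a distribution $\mathcal D_d$ over even targets such that every algorithm that receives the exact means and satisfies*

$$\sum_t(b_t+\log d)\le \frac{c\,d}{\log d}\tag{1}$$

*on every path has total variation error at least $0.9$ with $\mathcal D_d$ probability at least $0.9$.*

The distribution depends only on $d$, and the algorithm may know it. The next result shows that a small amount of error removes every finite upper bound.

**Theorem 3 (Targets with identical responses).** *The following hold for all large $d$.*

*(a) Let $\varepsilon\ge C/d$, where $C$ is an absolute constant. There are $200$ even targets and one response family that is within $\varepsilon\sqrt d$ of each target's exact mean at every point and radius. Every algorithm, however many evaluations it makes, has total variation error at least $0.9$ on at least $90\%$ of these targets.*

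*(b) Fix $p\ge2$. There are constants $c_p,C_p>0$ such that, for $C_p\log d/d\le\varepsilon<1$ and*

$$r=c_p\min\{d,\ \varepsilon^2d^2/\log d\},$$

*some $200$ even codebook targets share one $(p,\varepsilon)$ accurate family and have supports at pairwise distance greater than $r/2$. For at least $90\%$ of them, any algorithm's output is farther than $r/4$ from the support with probability at least $0.95$.*

At fixed accuracy, the worst case lower bound $d/\log d$ can thus be replaced by infinity. Below the threshold, a short algorithm succeeds without shell masses or a starting sample.

**Theorem 4 (A nearly linear sampler).** *Let $d\ge2$ and $\delta(\varepsilon)=\frac1{2d}+\frac{\varepsilon d}{4}(2+\log d)$. Given $(p,\varepsilon)$ accurate responses, at most $\lceil d\log d\rceil+d$ requests of half width zero suffice to sample any even target with total variation error at most $\delta(\varepsilon)$. For an arbitrary target, the same number gives error at most $\frac12+\frac12\delta(2\varepsilon)$.*

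The term $\frac12$ cannot be reduced, even with exact responses. Changing the positive weights of the two parity classes changes no shell mean.

**Corollary 5 (Optimal evaluation cost).** *For all large $d$ and every $p\ge2$,*

$$\frac{c\,d}{\log^2d}\le R^*(d,p,\varepsilon)\le d\log d+d+1\qquad\text{if }\ 0\le\varepsilon\le\frac1{d\log d},$$

*and $R^*(d,p,\varepsilon)=\infty$ if $\varepsilon\ge C/d$.*

*Proof.* A request returns at least $b_t+1$ vectors, so $R$ evaluations give $\sum_t(b_t+\log d)\le R\log d$. Exact responses are accurate for every $\varepsilon$, so Theorem 2 gives the lower bound. In the stated range, Theorem 4 gives error at most $3/4+o(1)$. Theorem 3(a) gives the last claim. □

The geometric input to Theorem 2 is the following statement. Throughout, $s=\lceil2\log_2d\rceil$.

**Theorem 6 (Continuation for shell sums).** *Let $d$ be large and $1\le q\le d/(16s)$. Let $H^{(1)},\dots,H^{(q)}$ be even shells, choose any points $y^{(t)}\in H^{(t)}$, and let*

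$$f=\sum_{t\le q}\mathbf 1_{H^{(t)}}\,\ell_t$$

*with each $\ell_t$ affine. If $|f|\le1$ within Hamming distance $4s$ of every $y^{(t)}$, then $|f|\le d^{7s}$ on the whole cube.*

The shells may overlap arbitrarily, and the coefficients of the $\ell_t$ are unrestricted.

## 4 Why Exact Responses Still Hide the Codebook

This section outlines the proof of Theorem 2. Appendices B to D give the complete argument.

### 4.1 From shell means to random weights

An exact mean on a shell $H$ is determined by the integrals of $\mathbf 1_H$ and $u_i\mathbf 1_H(u)$ against the target. It does not change when all weights on $H$ are multiplied by a common factor.

We start from a public measure $g$, add a codebook of unknown size $n$ drawn from $g$, and multiply each point's weight by an independent random factor close to one. A shell with $ng(H)\ll1$ usually misses the codebook. On a shell with $ng(H)\gg1$, the codebook acts as a common factor plus a small fluctuation. The random factors must hide that fluctuation.

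### 4.2 Heavy points in every shell

For uniform $g$, the random factors average out over a large shell. We therefore construct $g$ so that every even shell has a point carrying an inverse polynomial fraction of its mass. Nearby points have comparable weights. Each shell then contains a cluster whose random factors remain visible. These clusters together carry little mass, so finding them does not help the sampler.

### 4.3 Cancellation across shells

A linear combination of responses might vanish on all these clusters and still measure the codebook. Theorem 6 excludes this possibility. A combination that is small near one point of each queried shell is small everywhere, up to a factor $e^{O(\log^2d)}$.

### 4.4 From masking to sampling error

On dense shells, the codebook now amounts to a tiny shift of a Gaussian vector. A band is informative for only $O(b_t\log d+\log^2d)$ of the $\Theta(d)$ possible values of $\log_2n$. Under (1), the real run is therefore close to a run that is independent of the codebook.

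## 5 Related Work

Xun & Price (2026) prove a nearly $\sqrt d$ lower bound for approximate Gaussian scores. Chen & Wang (2026) give related bounds for approximate uniform and masked diffusion, and Kou & Wang (2026) bound parallel rounds. These arguments use the error allowance to return a null response. Anari et al. (2024) obtain round lower bounds for exact counting oracles under coordinate conditioning, using affine subspaces.

Chen et al. (2026) and Wang & Zhang (2026) determine the Gaussian trade between accuracy and queries. Both also give impossibility results at large score error. Their samplers tolerate a per coordinate noise prediction error of order $d^{-1/2}$, up to logarithms, for smoothed targets. The fixed energy threshold is near $1/d$.

Wang & Zhang (2026) prove a lower bound on runs with exact replies, for samplers that must also handle inexact ones. They ask whether a search over levels remains necessary when the sampler knows its scores are exact. Theorem 2 answers the fixed energy version of that question. We make no claim about the Gaussian version.

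**Table 1: Worst case shell evaluations for total variation error below $0.9$, at fixed $p$.**

| Accuracy | Anonymous (2027) | This paper |
|---|---|---|
| $\varepsilon=0$ | no bound | $\Omega(d/\log^2d)$ and $O(d\log d)$ |
| $0<\varepsilon\le1/(d\log d)$ | $\Omega(d/\log(d/\varepsilon))$ | $\Omega(d/\log^2d)$ and $O(d\log d)$ |
| $C/d\le\varepsilon<1/4$ | $\Omega(d/\log d)$ | infinite |

In the middle row, the earlier lower bound remains stronger by a logarithm when $\varepsilon$ is inverse polynomial.

Several tools are borrowed. The majority argument in Appendix B adapts partial identification (Wigderson & Yehudayoff, 2012). The maximum volume bases are barycentric spanners (Awerbuch & Kleinberg, 2004). Eliminating ridge functions by differences is familiar from the Darmois–Skitovich theorem. Appendix C uses nets in the sense of Haussler & Welzl (1987), and Wang & Zhang (2026) also combine codebooks of many sizes. The sampler's second phase is a standard time reversal, as in Campbell et al. (2022).

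## 6 Conclusion

For $\varepsilon\le1/(d\log d)$, fixed energy sampling costs $d$ evaluations up to logarithmic factors, and exact responses do not change this. For $\varepsilon\ge C/d$, the responses need not determine the target. We do not settle the window between these accuracies or the logarithmic factors in Corollary 5. We also do not prove that the distance in Theorem 3(b) is optimal.

## A Notation and Standard Estimates

Unmarked logarithms are natural, and $d$ is large unless stated otherwise. The point $y\oplus I$ is $y$ with the coordinates in $I$ flipped. For a function $f$ and a signed measure $\omega$, write $\omega(f)=\sum_uf(u)\omega(u)$. Algorithms are measurable, and their budgets hold for every sequence of responses.

We use Chernoff's bound and the following three facts.

- **Bernstein.** A sum of independent centered variables, each bounded by $M$ and with total variance $v$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2Mt/3))$.
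- **Sauer–Shelah.** A $D$ dimensional space of functions on $N$ points has at most $(N+1)^{D+1}$ distinct sets $\{f>\theta\}$.
- **Binomial point masses.** The method of types and $\mathrm{KL}\le\chi^2$ give

$$\mathbb P[\mathrm{Bin}(N,\eta)=a]\ge\frac1{N+1}\exp\Big(-\frac{(a-N\eta)^2}{N\eta(1-\eta)}\Big).\tag{2}$$

## B Proof of Theorem 6

Write $H^{(t)}=\{u:\langle x^{(t)},u\rangle=a_t\}$.

### B.1 A reference coordinate with many copies

Associate to coordinate $i$ the vector $v_i=(x^{(t)}_i,y^{(t)}_i)_{t\le q}\in\mathbb R^{2q}$. By Cramer's rule, a maximum volume basis chosen from a finite family expresses every member with coefficients in $[-1,1]$.

Remove such a basis from the family $4s$ times. This removes at most $8qs<d$ coordinates. Rename a remaining coordinate as coordinate $1$. We obtain disjoint groups $G_1,\dots,G_{4s}\subseteq\{2,\dots,d\}$ such that, for each group $G$,

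$$v_1=\sum_{i\in G}\beta_iv_i,\qquad|\beta_i|\le1.\tag{3}$$

Negating $(x^{(t)},a_t)$ preserves both the shell and (3). We may therefore assume $x^{(t)}_1=1$ for all $t$.

### B.2 From shells to one dimensional profiles

As $u$ ranges over $\mathcal E$, the inner product $\langle x,u\rangle$ ranges over a progression $Z_x\subseteq[-d,d]$ of step $4$. For an even shell $H=\{u:\langle x,u\rangle=a\}$ and $u\in\mathcal E$,

$$\mathbf 1_H(u)=\mathbf 1\{\langle x,u\rangle>a-4\}-\mathbf 1\{\langle x,u\rangle>a\},$$

$$\mathbf 1_H(u)\,\mathbf 1\{u_i\ne x_i\}=\mathbf 1\{\langle x\oplus\{i\},u\rangle>a\}-\mathbf 1\{\langle x,u\rangle>a\}.$$

The shell equation lets us eliminate $u_1$ from each $\ell_t$. These identities then give

$$f(u)=\sum_{x\in\mathcal X}\psi_x(\langle x,u\rangle)\qquad(u\in\mathcal E).\tag{4}$$

Here $\mathcal X$ consists of the centers $x^{(t)}$ and the points $x^{(t)}\oplus\{i\}$ with $i\ge2$. Thus $|\mathcal X|\le d^2\le2^s$, and $x_1=1$ throughout $\mathcal X$. Each profile $\psi_x$ is a combination of at most $2q$ step functions on $\mathbb Z$.

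Put $\Delta\psi(z)=\psi(z+4)-\psi(z)$. On $Z_x$, the difference $\Delta\psi_x$ is nonzero at no more than $2q$ places. Inspecting the steps in the two identities shows that, for $z\in Z_x$,

$$\Delta\psi_x(z)\ne0\ \Longrightarrow\ \langle x,y^{(t)}\rangle\in\{z,z+4\}\ \text{ for some }t.\tag{5}$$

### B.3 Flipping the reference coordinate repeatedly

Fix $t$, and write $y=y^{(t)}$ and $\sigma=y_1$. For $I\subseteq\{2,\dots,d\}$ and $j\ge0$ with $|I|+j$ even, define

$$F(I,j)=\sum_{x\in\mathcal X}\psi_x\big(\langle x,y\oplus I\rangle-2\sigma j\big).$$

We claim that

$$|F(I,j)|\le(2d)^j\qquad\text{whenever }|I|+j\le4s.\tag{6}$$

For $j=0$ and $j=1$, the value is $f(y\oplus I)$ and $f(y\oplus(I\cup\{1\}))$, respectively. The claim holds there by hypothesis.

Set $\alpha_i=\sigma\beta_iy_i$. By (3), every group $G$ and every $t'$ satisfy

$$\sum_{i\in G}\alpha_i=1,\qquad\sum_{i\in G}\alpha_i\,x^{(t')}_iy_i=\sigma .$$

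For a given $x\in\mathcal X$, define commuting operators on functions of one integer by

$$T\psi(z)=\psi(z-2\sigma),\qquad B_G\psi(z)=\sum_{i\in G}\alpha_i\,\psi(z-2x_iy_i).$$

Suppose $x$ agrees with some $x^{(t')}$ on $G$. The coordinates of $G$ with $x_iy_i=\sigma$ then have total weight one, and the others have total weight zero. Hence $B_G=T$. Every $x\in\mathcal X$ differs from a center in at most one coordinate. Consequently, $(T-B_G)(T-B_{G'})=0$ for any two distinct groups.

If $|I|+j+2\le4s$, two groups $G,G'$ are disjoint from $I$. Apply the last identity to $\psi_x$ at $\langle x,y\oplus I\rangle-2\sigma j$ and sum over $x$:

$$F(I,j+2)=\sum_{i\in G\cup G'}\alpha_iF(I\cup\{i\},j+1)-\sum_{i\in G,\ i'\in G'}\alpha_i\alpha_{i'}F(I\cup\{i,i'\},j).$$

Since $d(2d)^{j+1}+d^2(2d)^j\le(2d)^{j+2}$, induction on $j$ proves (6).

### B.4 Isolating each profile

Let $u=y\oplus I_0$, where $I_0\subseteq\{2,\dots,d\}$ has even size at most $2s$. Define

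$$\gamma(x)=\big((T^2-1)^s\psi_x\big)(\langle x,u\rangle).$$

Flipping $u_i$, for $i\ge2$, acts on the term indexed by $x$ as a translation $\Phi_i$. This translation is $T$ if $x_iu_i=\sigma$ and $T^{-1}$ otherwise. Therefore

$$T\Phi_i-1=(T^2-1)\mathbf 1\{x_iu_i=\sigma\},\qquad T^2-T\Phi_i=(T^2-1)\mathbf 1\{x_iu_i=-\sigma\}.$$

Consider a subcube that fixes at most $s$ of the coordinates $2,\dots,d$. Multiply the appropriate operator for each fixed coordinate, and pad with copies of $T^2-1$ to obtain $s$ factors. This expresses the sum of $\gamma$ over the points of $\mathcal X$ in the subcube as a signed sum of $2^s$ values $F(I,j)$. Each has $j\le2s$ and even $|I|+j\le4s$. By (6), every such subcube sum is at most $K=(8d^2)^s$ in absolute value.

We now show that $|\gamma(x)|\le d^{2s}K$ for every $x$. More generally, take a set of at most $\min\{2^h,d^2\}$ points whose subcube sums of codimension at most $h$ are bounded by $K$. We claim that all its values are bounded by $d^{2h}K$.

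The case $h=0$ is immediate. For $h\ge1$, form the coordinatewise majority point, breaking ties arbitrarily. Every other point lies in a half cube containing at most half of the set, so induction bounds its value by $d^{2(h-1)}K$. The total sum then bounds the value at the majority point by $K+(d^2-1)d^{2(h-1)}K\le d^{2h}K$. This proves the claim, and hence

$$|\gamma(x)|\le(8d^4)^s.\tag{7}$$

### B.5 Summing the differences

Suppose $z,z+4s\in Z_x$ and $\Delta^s\psi_x(z)\ne0$. By (5), some $\langle x,y^{(t)}\rangle$ lies in $[z,z+4s]$. Use that $t$ in B.3 and B.4.

If $\sigma=1$, flip coordinates where $y$ disagrees with $x$ until the inner product reaches $z+4s$. If $\sigma=-1$, flip agreeing coordinates until it reaches $z$. Because $x_1=1$, neither procedure uses coordinate $1$. The number of flips is even and at most $2s$. For the resulting $u$, we have $\gamma(x)=\pm\Delta^s\psi_x(z)$. Thus (7) bounds $|\Delta^s\psi_x|$ by $(8d^4)^s$ on every window in $Z_x$.

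The progression $Z_x$ has at least $(d-3)/2$ steps, and $\psi_x$ changes on at most $2q$ of them. Since $(2q+1)s\le3d/16$, it is constant across some $s$ consecutive steps. All differences of orders $1,\dots,s$ vanish at the start of that run.

Sum the differences from there $s$ times, losing a factor at most $d$ each time. The oscillation of $\psi_x$ on $Z_x$ is at most $(8d^5)^s$. By (4),

$$|f(u)|\le|f(y^{(1)})|+d^2(8d^5)^s\le d^{7s}\qquad(u\in\mathcal E).$$

Outside $\mathcal E$, the function vanishes. □

## C A Base Measure with Heavy Points

Let $\mathcal A$ consist of the sets $\{u\in\mathcal E:f(u)>\theta\}$, where $\theta\in\mathbb R$ and $f$ is a sum of at most $d$ affine functions restricted to even shells. This family contains every even shell. There are $e^{O(d^2)}$ choices of shells, and each choice gives a space of dimension at most $d(d+1)$. The Sauer–Shelah bound gives $\log|\mathcal A|=O(d^3)$.

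**Lemma 7 (Base measure).** *There is a probability measure $g$ on $\mathcal E$ such that:*

1. *$g\ge0.99\,U$, where $U$ is uniform on $\mathcal E$;*
2. *$g(y')\ge d^{-3}g(y)$ whenever $y,y'\in\mathcal E$ are at distance two;*
3. *every nonempty $A\in\mathcal A$ contains a point $y$ with $g(y)\ge d^{-7}g(A)$.*

*Proof.* Let $\mu$ be a probability measure on $\mathcal E$, and let $1\le l\le2d$. Some list of $2^ld^4$ points meets every $A\in\mathcal A$ with $\mu(A)\ge2^{-l}$. Indeed, an independent sample from $\mu$ fails with probability at most $|\mathcal A|e^{-d^4}<1$.

Let $\mathsf N\mu$ be the average of the empirical measures of these $2d$ lists. Every $A\in\mathcal A$ with $\mu(A)\ge2^{-2d}$ then contains a point of $\mathsf N\mu$ mass at least $\mu(A)/(4d^5)$.

Let $\mathsf S\mu$ be the law obtained by flipping a uniform pair of coordinates. With $\lambda=0.01$, define

$$g_0=U,\qquad g_{j+1}=\tfrac12(\mathsf Sg_j+\mathsf Ng_j),\qquad g=(1-\lambda)\sum_{j\ge0}\lambda^jg_j .$$

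Property 1 is immediate. Property 2 follows from $g\ge\frac\lambda2\mathsf Sg$.

For property 3, note that $g(A)\ge2^{-d}$. The terms with $j\ge d$ have total mass $\lambda^d\le g(A)/2$. Hence some $j<d$ satisfies $(1-\lambda)\lambda^jg_j(A)\ge g(A)/(2d)$. In particular, $g_j(A)\ge2^{-2d}$. The next term of the series gives a point of $A$ mass at least $\lambda g(A)/(16d^6)\ge d^{-7}g(A)$. □

Properties 2 and 3 imply that consecutive even shells around one center satisfy

$$g(H_{k\pm2}(x))\ge d^{-10}g(H_k(x))\qquad(0\le k\pm2\le d).\tag{8}$$

## D Proof of Theorem 2

### D.1 The hard distribution

Choose $J$ uniformly among the integers in $[d/4,d/2]$, and put $n=2^J$. Draw a codebook $S$ of $n$ independent points from $g$, with empirical measure $\nu_S$. Independently draw standard Gaussians $(\xi_y)_{y\in\mathcal E}$, and set $\phi(y)=1+\xi_y/d$.

Call $y$ *heavy* if $ng(y)\ge1$ and *light* otherwise. Define the null and real weights by

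$$\omega_0=\phi g,\qquad\omega_1=\phi\cdot\big(g+100\,g\mathbf 1_{\rm heavy}+100\,\nu_S\mathbf 1_{\rm light}\big).$$

They satisfy

$$\frac{\omega_1}{101}=\omega_0+\zeta,\qquad\zeta=\frac{100}{101}\,\phi\,(\nu_S-g)\mathbf 1_{\rm light}.$$

With probability $1-o(1)$, we have $|\phi-1|\le d^{-1/4}$ everywhere. Let $\mathcal D_d$ be the law of the normalization of $\omega_1$, conditioned on this event.

Until the last step, we omit that conditioning and answer each even shell $H$ by the ratios $\omega(u_i\mathbf 1_H)/\omega(H)$. Their denominators are almost surely nonzero. The *null run* uses $\omega_0$ and the *real run* uses $\omega_1$. Odd shells receive the same default response in both.

Call $(n,S,\xi_{\rm light})$ *regular* if

$$|\zeta(A)|\le C_0\Big(\sqrt{d^4g(A)/n}+d^4/n\Big)\qquad\text{for all }A\in\mathcal A.\tag{9}$$

Given $|\phi|\le2$ on light points, $\zeta(A)$ is a centered average of $n$ independent bounded variables, each of variance at most $4g(A)$. Bernstein's inequality and a union bound show that regularity has probability $1-o(1)$ for a suitable absolute $C_0$.

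Set $\Gamma=d^{13s+27}$. Call an even shell *sparse* if $ng(H)\le d^{-2}$, *dense* if $ng(H)\ge\Gamma$, and *critical* otherwise. A request contains at most $b_t+1$ even shells. For small $c$, condition (1) therefore allows at most $d/(16s)$ even shells on a path.

### D.2 Masking on dense shells

Define the seminorm

$$\|f\|_\star=\frac1d\Big(\sum_{y\text{ heavy}}g(y)^2f(y)^2\Big)^{1/2}.$$

It is the standard deviation of $\omega_0(f)$ given $n$ and $\xi_{\rm light}$.

**Lemma 8 (Masking).** *Suppose $(n,S,\xi_{\rm light})$ is regular. If $f$ is a sum of at most $d/(16s)$ affine functions restricted to dense shells, then $|\zeta(f)|\le d^{-3}\|f\|_\star$.*

*Proof.* Assume $f\ne0$, and put $M=\max_yg(y)|f(y)|$. By Lemma 7, each of the shells contains a point of $g$ mass at least $d^{-7}\Gamma/n$. Every even point within distance $4s$ of it has mass at least $d^{-7-6s}\Gamma/n$. Thus $|f|\le Mnd^{7+6s}/\Gamma$ on these neighborhoods. Theorem 6 gives

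$$\|f\|_\infty\le d^{-20}Mn.\tag{10}$$

At light points, (10) implies $g|f|<M$. The maximum defining $M$ is therefore attained at a heavy point, and $\|f\|_\star\ge M/d$.

For $\theta>0$, property 3 of Lemma 7 gives $g(\pm f>\theta)\le d^7M/\theta$. Integrating (9) over these level sets and using (10),

$$|\zeta(f)|\le2C_0\int_0^{\|f\|_\infty}\Big(\sqrt{\frac{d^{11}M}{n\theta}}+\frac{d^4}n\Big)\,d\theta\le\big(4C_0d^{-9/2}+2C_0d^{-16}\big)M\le d^{-4}M.\qquad\square$$

### D.3 Comparing adaptive runs

Call a request *exposing* if it contains a critical shell, or a sparse shell that meets $S$. Stop each run when it makes its first exposing request, before that request is answered.

Fix the algorithm's random seed and a regular $(n,S,\xi_{\rm light})$. Only $\xi_{\rm heavy}$ remains random. A sparse shell that misses $S$ has no heavy point, so $\omega_1=\omega_0$ on it. Its response is a known constant, the same in both runs.

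On a dense shell $H$, reveal the $d+1$ numbers $\omega(f)$ for $f\in\{\mathbf 1_H,u_1\mathbf 1_H,\dots,u_d\mathbf 1_H\}$. Use $\omega=\omega_0$ in the null run and $\omega=\omega_0+\zeta$ in the real run. These numbers determine the response, because the factor $101$ cancels.

Apply Gram–Schmidt for $\|\cdot\|_\star$ to the functions as they are requested. A residual of seminorm zero has $\zeta(f)=0$ by Lemma 8. Its value is the same known constant in both runs, so it can be skipped. The remaining residuals give adaptively chosen orthonormal functions $f_1,f_2,\dots$.

Subtract the known mean of $\omega_0(f_l)$ from observation $l$. Given the past, the result is $N(0,1)$ in the null run and $N(\mu_l,1)$ in the real run, where $\mu_l=\zeta(f_l)$. Lemma 8 applied to $\sum_l\mu_lf_l$ gives $\sum_l\mu_l^2\le d^{-6}$ on every path.

The chain rule bounds the relative entropy between the stopped runs by $d^{-6}/2$. By Pinsker's inequality, their total variation distance is at most $d^{-3}$.

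### D.4 Coverage and support separation

The complete null run depends only on $\xi$ and the seed, so it is independent of $(J,S)$. Fix its path and its output $\widehat X$. There are at least $d/5$ possible values of $J$.

By (8), the values of $\log g(H)$ over the even shells of request $t$ span at most $10b_t\log d$. Since $\log\Gamma=O(\log^2d)$, the probability of any critical shell is at most

$$O\Big(\frac{\log d}d\Big)\sum_t(b_t+\log d)=O(c).$$

Choose $c$ so that this is at most $10^{-3}$.

Each sparse shell meets $S$ with probability at most $d^{-2}$, for a total of at most $1/d$. The output is a light codeword with probability at most

$$\mathbb E_J\big[2^Jg(\widehat X)\,\mathbf 1\{2^Jg(\widehat X)<1\}\big]\le10/d.$$

By D.3, the real run outputs a light codeword with probability at most $10^{-3}+o(1)$. After conditioning on $|\phi-1|\le d^{-1/4}$, this probability is at most $0.002$. Markov's inequality shows that, on at least $0.95$ of the instances, the output law gives the light codewords mass at most $0.04$.

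There are at most $n$ heavy points, so Lemma 7 gives $g(\text{heavy})\le0.01+n2^{1-d}$. By Chebyshev's inequality, $\nu_S(\text{light})\ge0.98$ with probability $1-o(1)$. On that event, the target gives the light codewords mass at least $98/102-o(1)\ge0.95$.

The total variation error is therefore at least $0.91$ with probability at least $0.95-o(1)$. □

## E Proof of Theorem 3

For $0<\eta\le1/4$, let $\mu_\eta$ be the law of independent signs, each negative with probability $\eta$, conditioned on $\mathcal E$. The conditioning event has probability at least $1/2$.

**Lemma 9 (Shell means are insensitive to bias).** *For every $x$, $k$, and $\eta,\eta'\in(0,1/4]$,*

$$\|m_{\mu_\eta,k}(x)-m_{\mu_{\eta'},k}(x)\|_2\le8|\eta-\eta'|\sqrt d .$$

*Proof.* Put $h=|x|$ and $\theta=\eta/(1-\eta)$. The means coincide if the shell is odd or $h\in\{0,d\}$, so exclude these cases.

Under the posterior, let $A$ count the negative coordinates of $Y$ among the $h$ negative coordinates of $x$. Let $B$ count them among the other coordinates. Then $B-A=k-h$, and the weight of $(A,B)=(a,b)$ is proportional to $\binom ha\binom{d-h}b\theta^{a+b}$. Hence

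$$(a+1)(b+1)\,\mathbb P(a+1,b+1)=\theta^2(h-a)(d-h-b)\,\mathbb P(a,b).\tag{11}$$

Let $D=\min\{A,B\}$. Summing (11) gives $\mathbb E[AB]\le\theta^2h(d-h)$, so $\mathbb ED\le\theta\sqrt{h(d-h)}$.

Equation (11) also has the form $(j+1)\mathbb P[D=j+1]=w(j)\mathbb P[D=j]$ with $w$ nonincreasing. Therefore

$$\mathbb E[D(D-1)]=\mathbb E[Dw(D)]\le\mathbb ED\cdot\mathbb Ew(D)=(\mathbb ED)^2,$$

which says that $\operatorname{Var}D\le\mathbb ED$. Differentiating the posterior weights gives

$$0\le\frac{d}{d\theta}\mathbb ED=\frac{2\operatorname{Var}D}\theta\le2\sqrt{h(d-h)}.$$

The posterior mean equals $1-2\mathbb EA/h$ on the first block and $1-2\mathbb EB/(d-h)$ on the second. Its derivative in $\theta$ has norm at most

$$4\sqrt{h(d-h)}\,\sqrt{\frac1h+\frac1{d-h}}=4\sqrt d.$$

Finally, $d\theta/d\eta\le2$. □

**Proof of part (a).** For $1\le j\le200$, take the target $\mu_{\eta_j}$ with $\eta_j=(15j)^2/d$. Always respond with the exact mean for $\mu_{\eta_1}$. Lemma 9 gives the required pointwise accuracy with $C=10^8$.

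By Chebyshev's inequality, target $j$ gives mass at least $1-2/49$ to the set

$$\{y:\ 225j^2-105j<|y|<225j^2+105j\}.$$

These sets are disjoint. An algorithm has the same output law for all the targets, and that law gives mass above $0.05$ to fewer than $20$ of the sets. On every other target its error exceeds $0.9$. □

**Proof of part (b).** Let $\rho=1/100$, and let $L$ be a large constant depending on $p$. Define

$$\eta_jd=r+jL\sqrt{r\log d},\qquad\mu_j=\mu_{\eta_j}\qquad(1\le j\le200).$$

Choose $c_p\le1/8$ so that $8|\eta_j-\eta_1|\le\varepsilon/2$. Then choose $C_p$ so that $r\ge(200L)^2\log d$. It follows that $r\le\eta_jd\le2r\le d/4$. Let $\nu_j$ be the empirical measure of $n=\lceil e^{r/10}\rceil$ independent draws from $\mu_j$.

*Separation.* Before parity conditioning, the distance between words from different codebooks is binomial with mean at least $3r/2$. Chernoff's bound shows that, after conditioning, it is at most $r/2$ with probability at most $4e^{-r/3}$. A union bound separates all the supports with probability $1-o(1)$.

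For the next two steps, draw $Y\sim\mu_j$, flip a uniform set $I$ of size $k$, and call the result $X$. This is the law of a draw from $P_{\nu_j,k}$, averaged over the codebook. Let $A$ and $B$ count the negative coordinates of $Y$ outside and inside $I$. Then $|X|=k+A-B$.

*Radii with $|1-2k/d|\ge\rho$.* Before parity conditioning, $|X|$ has mean $k+(d-2k)\eta_j$ and variance at most $2r$. These means are at least $\rho L\sqrt{r\log d}$ apart. At a point $x$, respond with the exact mean for the $\nu_j$ whose value $k+(d-2k)\eta_j$ is nearest to $|x|$.

For large $L$, Bernstein's inequality bounds the probability of choosing the wrong index by $d^{-p-3}$. The expected normalized $p$th moment error is thus at most $2^pd^{-p-3}$.

*Radii with $|1-2k/d|<\rho$.* Respond with $m_{\mu_1,k}(x)$. By Lemma 9, this is within $\varepsilon\sqrt d/2$ of $m_{\mu_j,k}(x)$. It remains to compare $\mu_j$ with $\nu_j$.

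Except with probability $O(e^{-\rho^2r/5})$, the counts $A$ and $B$ are within $\rho r$ of $\eta_j(d-k)$ and $\eta_jk$. On this event, $h=|X|$ satisfies

$$|h-d/2|\le\rho d,\qquad|A-\eta_jh|\le4\rho r,\qquad|B-\eta_j(d-h)|\le4\rho r.$$

Every word with $A$ negative coordinates among those of $X$, and $B$ elsewhere, lies in $H_k(X)$. The two corresponding binomial variances are at least $r/3$. Applying (2) twice gives

$$\mu_j(H_k(X))\ge(d+1)^{-2}e^{-96\rho^2r}.$$

We now use the variance calculation of Anonymous (2027, Lemma 8). If $N\ge1$ codewords fall in $H_k(x)$, their average has mean $m_{\mu_j,k}(x)$ and total variance at most $d/N$. The channel weight of $x$ is $N/(n\binom dk)$, and $\mathbb P[N\ge1]\le\min\{1,n\mu_j(H_k(x))\}$. Summing over $x$ gives

$$\frac1d\,\mathbb E\,\mathbb E_{P_{\nu_j,k}}\|m_{\nu_j,k}-m_{\mu_j,k}\|_2^2\le\mathbb E\min\Big\{1,\frac1{n\mu_j(H_k(X))}\Big\}\le d^{-p-3}$$

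for large $L$. Normalized differences are at most two, so the expected $p$th moment is again at most $2^pd^{-p-3}$.

*Conclusion.* By Markov's inequality and a union bound, all $200(d+1)$ of these moments are at most $d^{-p}$ with probability $1-o(1)$. Fix separated codebooks with this property. The common responses have normalized $L^p$ error at most $\varepsilon/2+1/d\le\varepsilon$.

The $r/4$ neighborhoods of the supports are disjoint. The common output law gives mass above $0.05$ to fewer than $20$ of them. □

## F Proof of Theorem 4

Assume first that $\nu$ is even. Define

$$\pi_i(x,k)=\frac{1-x_i\,(m_{\nu,k}(x))_i}{2}.$$

On shells of positive mass, this is the posterior probability that $Y_i\ne x_i$. The vector $\pi(x,k)$ lies in the convex set $\{v\in[0,1]^d:\sum_iv_i=k\}$.

Form the same vector from $\widehat m$, and let $\widehat\pi(x,k)$ be its Euclidean projection onto that set. Projection and Cauchy–Schwarz give

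$$\mathbb E_{X\sim P_{\nu,k}}\|\widehat\pi(X,k)-\pi(X,k)\|_1\le\varepsilon d/2.\tag{12}$$

If responses use fresh randomness, replace $\widehat\pi$ by its expectation in the analysis. The bound is preserved.

**The algorithm.** Draw $X$ uniformly, and choose any radius $K$ with the parity of $|X|$.

1. Repeat $\lceil d\log d\rceil$ times. Query $(X,K)$ and choose a uniform coordinate $i$. Decrease $K$ by one with probability $\widehat\pi_i(X,K)$, and otherwise increase it by one. Flip $X_i$.
2. While $K>0$, query $(X,K)$, choose $i$ with probability $\widehat\pi_i(X,K)/K$, flip $X_i$, and decrease $K$ by one.

Output $X$. The projection keeps $K$ in $\{0,\dots,d\}$, and the evaluation count is as stated.

**The first phase finds a radius.** Couple $K$ with an ideal radius $K^*$ that follows the same path of $X$ and is updated using $\pi$. Initialize $(X,K^*)$ with the law of $(X,\mathrm{Ham}(X,Y))$ for an independent $Y\sim\nu$. Each update preserves this joint law. In particular, $X$ has law $P_{\nu,k}$ given $K^*=k$.

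Use the same uniform random number for both updates, and let $D=|K-K^*|$. This distance is always even. Both probability vectors sum to their radius, so the expected increments of $K$ and $K^*$ are $1-2K/d$ and $1-2K^*/d$.

If $D\ge2$, the two radii cannot reverse their order in one step. The expected new distance is then exactly $(1-2/d)D$, whatever the responses are. If $D=0$, it is $\frac2d\|\widehat\pi-\pi\|_1$, evaluated at $(X,K^*)$. By (12),

$$\mathbb ED_{t+1}\le(1-2/d)\,\mathbb ED_t+\varepsilon .$$

At the end of the phase, $\mathbb ED\le1/d+\varepsilon d/2$. Hence

$$\mathbb P[K\ne K^*]\le\frac1{2d}+\frac{\varepsilon d}4 .$$

**The second phase removes the noise.** Undoing a uniformly chosen one of the $k$ flips maps $P_{\nu,k}$ to $P_{\nu,k-1}$. Given $X$, this operation chooses coordinate $i$ with probability $\pi_i(X,k)/k$. The ideal descent from $(X,K^*)$ therefore ends with law $\nu$. Given that it visits radius $k$, its point there has law $P_{\nu,k}$.

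Couple the two descents maximally while they agree. By (12), they first separate at radius $k$ with probability at most $\varepsilon d/(4k)$. Summing over $k$ and adding the error of the first phase gives $\delta(\varepsilon)$.

**Arbitrary targets.** Guess a parity class with a fair coin, and choose the parity of the initial radius accordingly. Let $\nu'$ be $\nu$ conditioned on a class of mass at least $1/2$. The shell means of $\nu$ and $\nu'$ agree on that class, and $P_{\nu',k}\le2P_{\nu,k}$. Thus (12) holds for $\nu'$ with $2\varepsilon$ in place of $\varepsilon$.

With probability $1/2$, the algorithm guesses this class and samples $\nu'$ with error at most $\delta(2\varepsilon)$. Since $\nu\ge\nu'/2$, the output law and the target have common mass at least $(1-\delta(2\varepsilon))/2$. □
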